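# A SHORT PROOF OF THE MULTIVARIATE TRIGONOMETRIC AND HYPERBOLIC NEURAL NETWORK APPROXIMATION THEOREMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give one short proof of Anastassiou's trigonometric and hyperbolic Jackson type inequalities for normalized neural network operators acting on complex valued $C^2$ functions on a box of $\mathbb R^N$. It uses a finite telescoping sum and the ordinary Taylor formula. The activation functions need only be odd and strictly increasing, with limits $\pm1$. The leading factor of the original inequalities, which is at least $4^N$, may be replaced by $4N$. The estimates for iterated operators follow.

## 1. INTRODUCTION

Rates of convergence for neural network operators, in terms of moduli of continuity, go back to Anastassiou [1]. Operators generated by differences of a sigmoid function were studied by Chen and Cao [5], Anastassiou [2], [3], and Costarelli and Spigler [7], [8].

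Our subject is the main result of [4]: its trigonometric Theorem 3.1, together with the hyperbolic and iterated versions, Theorems 3.2 and 3.3. The proof in [4] is the only one we know. It imports a partition of unity, a tail estimate, a lower bound for the normalizing denominator and two special Taylor formulae. It then carries out two parallel remainder calculations.

We replace all of this by two elementary lemmas. The first estimates the *ratio* of the tail weight to the total weight, on each side of the point of approximation. Both sums telescope, so the shape of the kernel plays no role. The second shows that the coefficients of the ordinary Taylor polynomial may be perturbed at a small cost. The trigonometric and hyperbolic theorems are two numerical instances of this perturbation. The argument also avoids the tail inequality (19) of [4], which can fail when $N\ge2$; see the Remark in Section 3.

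Several ideas are borrowed. The separation of near and far nodes is as old as Bernstein's proof of the Weierstrass theorem. It appears in [4], as do the restriction to line segments and the inequality for iterates. Telescoping is the usual proof that these kernels form a partition of unity, cf. [7]. Multivariate estimates are reduced to univariate ones in [6]. Controlling a derivative by a finite difference is a familiar device from inequalities of Landau type.

## 2. BASICS

### 2.1. The neural network operators

For $i=1,\dots,N$, let $h_i:\mathbb R\to[-1,1]$ be odd and strictly increasing, with $h_i(+\infty)=1$. The smoothness and concavity assumed in [4] are not required. The functions
$$\psi_i(t):=\tfrac14\bigl(h_i(t+1)-h_i(t-1)\bigr)$$
are even and positive. Since $\psi_i(1)=h_i(2)/4\le 1/4$,
$$\Bigl(\prod_{i=1}^N\psi_i(1)\Bigr)^{-1}\ge4^N\ge4N. \tag{1}$$

Throughout, $B:=\prod_{i=1}^N[a_i,b_i]$ with $a_i<b_i$, $0<\beta<1$, and $n\in\mathbb N$ satisfies $n^{1-\beta}>2$. As in [4], the sets $I_i:=\mathbb Z\cap[na_i,nb_i]$ are assumed nonempty, which holds for large $n$. Put
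$$\varepsilon:=n^{-\beta},\qquad \delta:=\max_{1\le i\le N}\bigl(1-h_i(n^{1-\beta}-2)\bigr).$$

For $f:B\to\mathbb C$ and $x\in B$, the operator of [4] is
$$A_n(f,x):=\sum_{k\in I_1\times\dots\times I_N}f\Bigl(\frac kn\Bigr)\prod_{i=1}^Np_i(k_i),\qquad p_i(j):=\frac{\psi_i(nx_i-j)}{\sum_{l\in I_i}\psi_i(nx_i-l)}.$$
Each $p_i$ is a probability distribution on $I_i$. Hence $A_n$ is linear, preserves constants and does not increase the supremum norm.

One further fact about $A_n$ will suffice.

**Lemma 2.1.** *Let $x\in B$ and $\varphi:B\to\mathbb C$. Suppose that $|\varphi|\le Q$ on $B$, and that $|\varphi(y)|\le P$ whenever $\|y-x\|_\infty\le\varepsilon$. Then*
$$|A_n(\varphi,x)|\le P+2N\delta Q .$$

*Proof.* Fix $i$, and call $j\in I_i$ *far* if $|j-nx_i|>n^{1-\beta}$. The function $F(t):=2-h_i(t)-h_i(t-1)$ is positive and decreasing, and
$$4\psi_i(t)=F(t)-F(t+1),\qquad F(1)\ge1,\qquad F(n^{1-\beta})\le2\delta .$$

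Split $I_i$ into the two groups $j\ge nx_i$ and $j<nx_i$, and consider a group that contains a far point. Because $nx_i\in[na_i,nb_i]$, the distances from $nx_i$ to the members of this group are $s,s+1,\dots,s+q-1$, with $0\le s\le1$. Let $t$ be the first of them that exceeds $n^{1-\beta}$. By evenness and telescoping, the share of the group's weight carried by its far points is
$$\frac{F(t)-F(s+q)}{F(s)-F(s+q)}\le\frac{F(t)}{F(s)}\le\frac{F(n^{1-\beta})}{F(1)}\le2\delta .$$
The first inequality holds because $0<F(s+q)<F(t)\le F(s)$. Adding over the two groups, we find that the far points of $I_i$ have $p_i$-weight at most $2\delta$.

If $\|k/n-x\|_\infty>\varepsilon$, then at least one of the $N$ coordinates of $k$ is far. These $k$ therefore have total weight at most $2N\delta$. Use $|\varphi|\le Q$ at these nodes and $|\varphi|\le P$ at the others. $\square$

### 2.2. The Taylor formula with perturbed coefficients

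Call a pair of real numbers $(\lambda,\mu)$ *admissible* if
$$|1-\lambda|\le\tfrac15,\qquad|\lambda-\mu|\le\tfrac1{10}.$$
Both numbers are then positive.

**Lemma 2.2.** *Let $(\lambda,\mu)$ be admissible. Let $g\in C^2([0,1],\mathbb C)$ satisfy $|g(t)-g(0)|\le U$ and $|g''(t)-g''(0)|\le V$ on $[0,1]$. Then*
$$\Bigl|g(1)-g(0)-\lambda g'(0)-\frac\mu2g''(0)\Bigr|\le\frac45(U+V).$$

*Proof.* We may assume $g(0)=0$. Put $u:=g'(0)$ and $v:=g''(0)/2$. Taylor's formula gives
$$g(t)=ut+vt^2+\rho(t),\qquad|\rho(t)|=\Bigl|\int_0^t(t-s)\bigl(g''(s)-g''(0)\bigr)\,ds\Bigr|\le\frac{Vt^2}2 .$$
Eliminating $u$ between $t=1$ and $t=\frac12$, we get
$$|v|=\bigl|2g(1)-4g(\tfrac12)-2\rho(1)+4\rho(\tfrac12)\bigr|\le6U+\tfrac32V .$$
Therefore
$$\begin{aligned}|g(1)-\lambda u-\mu v|&=|(1-\lambda)g(1)+\lambda\rho(1)+(\lambda-\mu)v|\\&\le\tfrac15U+\tfrac35V+\tfrac1{10}\bigl(6U+\tfrac32V\bigr)=\tfrac45U+\tfrac34V.\qquad\square\end{aligned}$$

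## 3. MAIN RESULTS

Let $f\in C^2(B,\mathbb C)$. We use multi-index notation, write $f_\alpha:=\partial^\alpha f$, and put
$$\omega_1(f,\varepsilon):=\sup\{|f(y)-f(z)|:\ y,z\in B,\ \|y-z\|_\infty\le\varepsilon\},$$
$$D:=\|b-a\|_\infty,\qquad M:=\max_{|\alpha|=2}\|f_\alpha\|_\infty,\qquad\Omega:=\max_{|\alpha|=2}\omega_1(f_\alpha,\varepsilon).$$
In [4], the quantities $M$, $\Omega$ and $\delta$ are written $\|f_\alpha\|^{\max}_{\infty,2}$, $\omega^{\max}_{1,2}(f_\alpha,n^{-\beta})$ and $\delta_N(\beta,n)$. Finally, set
$$P_f:=\omega_1(f,\varepsilon)+N^2\varepsilon^2\Omega,\qquad Q_f:=2\|f\|_\infty+2N^2D^2M,\qquad E:=P_f+\delta Q_f .$$

The following statement contains both the trigonometric and the hyperbolic approximation.

**Theorem 3.1.** *In the setting of Section 2.1, let $f\in C^2(B,\mathbb C)$, let $(\lambda,\mu)$ be admissible, and let $K\ge4N$ and $c\ge2/5$. The following hold for every $x\in B$.*

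*(i)*
$$\Bigl|A_n(f,x)-f(x)-\lambda\sum_{|\alpha|=1}f_\alpha(x)A_n\bigl((\cdot-x)^\alpha,x\bigr)-\mu\sum_{|\alpha|=2}\frac{f_\alpha(x)}{\alpha!}A_n\bigl((\cdot-x)^\alpha,x\bigr)\Bigr|\le KcE .$$

*(ii) If all first order partial derivatives of $f$ vanish at some $x_0\in B$, then*
$$|A_n(f,x)-f(x)|\le KcE .$$

*(iii)*
$$\begin{aligned}|A_n(f,x)-f(x)|\le K\Bigl\{&\lambda\sum_{i=1}^N|\partial_if(x)|\bigl(\varepsilon+(b_i-a_i)\delta\bigr)\\&+\mu\sum_{|\alpha|=2}\frac{|f_\alpha(x)|}{\alpha!}\bigl(\varepsilon^2+(b-a)^\alpha\delta\bigr)+cE\Bigr\}.\end{aligned}$$

*(iv)*
$$\begin{aligned}\|A_nf-f\|_\infty\le K\Bigl\{&\lambda\sum_{i=1}^N\|\partial_if\|_\infty\bigl(\varepsilon+(b_i-a_i)\delta\bigr)\\&+\mu\sum_{|\alpha|=2}\frac{\|f_\alpha\|_\infty}{\alpha!}\bigl(\varepsilon^2+(b-a)^\alpha\delta\bigr)+cE\Bigr\}=:\Xi_n(f).\end{aligned}$$

*In particular, $A_nf\to f$ uniformly on $B$ as $n\to\infty$.*

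*Proof.* (i) For $y\in B$ put $g(t):=f(x+t(y-x))$, $0\le t\le 1$, and
$$R(y):=f(y)-f(x)-\lambda\sum_{|\alpha|=1}f_\alpha(x)(y-x)^\alpha-\mu\sum_{|\alpha|=2}\frac{f_\alpha(x)}{\alpha!}(y-x)^\alpha .$$
By the chain rule, $R(y)=g(1)-g(0)-\lambda g'(0)-\frac\mu2g''(0)$, and
$$g''(t)=\sum_{i,j=1}^N(y_i-x_i)(y_j-x_j)\,\partial_i\partial_jf\bigl(x+t(y-x)\bigr). \tag{2}$$
Thus Lemma 2.2 applies with $U=2\|f\|_\infty$ and $V=2N^2D^2M$, giving $|R(y)|\le\frac45Q_f$. If $\|y-x\|_\infty\le\varepsilon$, it also applies with $U=\omega_1(f,\varepsilon)$ and $V=N^2\varepsilon^2\Omega$, giving $|R(y)|\le\frac45P_f$. The left side of (i) is $|A_n(R,x)|$, and by Lemma 2.1,
$$|A_n(R,x)|\le\tfrac45(P_f+2N\delta Q_f)\le\tfrac85NE\le KcE .$$

(ii) Use (2) on the segment from $x_0$ to $y$. There $g'(0)=0$ and $|g''|\le N^2D^2M$, so $|f(y)-f(x_0)|\le\frac12N^2D^2M$ for all $y\in B$. Hence $\varphi:=f-f(x)$ satisfies $|\varphi|\le N^2D^2M\le\frac12Q_f$ on $B$. Also $|\varphi(y)|\le P_f$ when $\|y-x\|_\infty\le\varepsilon$. Lemma 2.1 gives
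$$|A_n(f,x)-f(x)|\le P_f+N\delta Q_f\le NE\le KcE .$$

(iii) Lemma 2.1, applied to $\varphi(y)=(y-x)^\alpha$, gives
$$\bigl|A_n\bigl((\cdot-x)^\alpha,x\bigr)\bigr|\le K\bigl(\varepsilon^{|\alpha|}+(b-a)^\alpha\delta\bigr).$$
Combine this with (i) by the triangle inequality.

(iv) Take the supremum over $x$ in (iii). As $n\to\infty$, we have $\varepsilon\to0$ and $\delta\to0$. Since $f$ is uniformly continuous and $\Omega\le2M$, it follows that $\Xi_n(f)\to0$. $\square$

We turn to the iterates.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, for every $r\in\mathbb N$,*
$$\|A_n^rf-f\|_\infty\le r\,\Xi_n(f).$$

*Proof.* We have $A_n^rf-f=\sum_{j=0}^{r-1}A_n^j(A_nf-f)$, and $A_n$ does not increase the supremum norm. $\square$

It remains to insert the constants of [4].

**Corollary 3.3** (Theorems 3.1–3.3 of [4]). *In the setting of Section 2.1, and for $f\in C^2(B,\mathbb C)$, the conclusions of Theorems 3.1 and 3.2 above hold with $K=\bigl(\prod_{i=1}^N\psi_i(1)\bigr)^{-1}$ and either row of the following table.*

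| | $\lambda$ | $\mu$ | $c$ |
|---|---|---|---|
| trigonometric | $\sin1=0.841\ldots$ | $4\sin^2\frac12=0.919\ldots$ | $1-\cos1=0.459\ldots$ |
| hyperbolic | $\sinh1=1.175\ldots$ | $4\sinh^2\frac12=1.086\ldots$ | $\frac12\cosh1=0.771\ldots$ |

*Proof.* By (1), $K\ge4N$. In each row, $(\lambda,\mu)$ is admissible and $c\ge2/5$. $\square$

The first row gives exactly the inequalities (52)–(55) and (89) of [4], and the second gives (74)–(77) and (90). In [4], part (ii) has its hypothesis at $x_0$ and its conclusion at $x$. Our version covers every $x\in B$, including $x_0$, and does not need the second derivatives to vanish at $x_0$.

The following remark is not part of the proof.

**Remark.** Inequality (19) of [4] asserts that the sum of $\prod_i\psi_i(nx_i-k_i)$ over the nodes with $\|k/n-x\|_\infty>\varepsilon$ is less than $\delta$. Its derivation uses the same far coordinate for all $k$, and the inequality can fail for each $N\ge2$.

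Indeed, take $h_i=h=\frac2\pi\arctan$, $B=[-1,1]^N$, $x=0$, $\beta=\frac12$ and $n=m^2$, with $m\to\infty$. Then
$$S_m:=\sum_{|j|\le m}\psi_i(j)=\frac{h(m)+h(m+1)}2=1-\frac2{\pi m}+O(m^{-2}).$$
The sum in question is $S_{m^2}^N-S_m^N=\frac{2N}{\pi m}+O(m^{-2})$, whereas $\delta=\frac2{\pi m}+O(m^{-2})$. Their ratio tends to $N$. In our proof the factor $N$ is kept in Lemma 2.1 and absorbed by (1), so Theorems 3.1–3.3 of [4] remain true as stated.

## 4. CONCLUSION

The trigonometric, hyperbolic and iterated estimates of [4], for $C^2$ functions on a box, follow from one telescoping ratio and the ordinary Taylor formula evaluated at two points. The trigonometric and hyperbolic functions enter only through six numerical constants. The same proof allows any odd, strictly increasing activation functions with limits $\pm1$, and reduces the leading factor to $4N$.
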